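# Lower Bounds for Parallel Density-Based Network Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghaffari, Lattanzi and Mitrović (ICML'19) gave fast massively parallel computation (MPC) algorithms for approximate $k$-core decomposition. We prove two limits on improving them.

First, approximating coreness within a factor $2-\varepsilon$ is as hard as simulating any quasi-linear-time RAM program. Under a hypothesis that holds relative to a random oracle, polynomial-time machines with memory $n/\mathrm{polylog}\,n$ therefore need $n/\mathrm{polylog}\,n$ rounds.

Second, we bound round compression unconditionally. With polynomially many machines of memory $S\ge 2^{\sqrt{\log n}}$, simulating $D$ iterations of peeling takes $\Omega(\min\{D/\sqrt{\log S},\log_S n\})$ rounds. This holds even with slack $2-\varepsilon$ in the threshold and a constant fraction of wrong answers. The bound is superconstant only for subpolynomial $S$. We prove analogous bounds for local density and hypergraph coreness.

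We also give algorithms that match the unconditional bounds on low-degree inputs, up to the $\log_S n$ cap and $O(\log\log S)$ additive rounds. For $S=n^\delta$, they $(1+\varepsilon)$-approximate all local densities of any graph in $O(\sqrt{\log n})$ rounds.

## 1. Introduction

A common way to cluster a network is to give each vertex a score that measures how dense its surroundings are. Two standard scores are *coreness* and *local density* (Tatti & Gionis, 2015; Danisch et al., 2017). The basic tool in this area is *peeling*, which repeatedly deletes the vertices whose degree is at most a threshold. Each iteration depends on the previous one, so a parallel algorithm must either avoid peeling or compress it.

Ghaffari et al. (2019) do both. With $\tilde O(n)$ memory per machine, they compute $(1+\varepsilon)$-approximate coreness in $O(\log\log n)$ rounds. With memory $S=n^\delta$, they compute $(2+\varepsilon)$-approximate coreness in $O(\sqrt{\log n}\log\log n)$ rounds, by packing $\Theta(\sqrt{\log S})$ iterations of peeling into each phase. They ask whether a $(1+\varepsilon)$-approximation is possible in $o(\log n)$ rounds with sublinear memory.

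Their method raises a second question. In bounded-degree graphs a phase can hold $\Theta(\log S)$ iterations, and the square root comes from a small minority of high-degree vertices. Is that loss necessary? We study both questions.

**The MPC model.** There are polynomially many machines, each with $S$ words of memory (Karloff et al., 2010; Beame et al., 2013). The edges are initially distributed arbitrarily. In a round, each machine computes locally and then sends and receives at most $S$ words. As in Roughgarden et al. (2018), this limit must hold for every input and every outcome of the random bits, which may be shared. The answer for each vertex is reported by a machine fixed in advance, a convention that costs at most one round. Local computation is unrestricted unless we say otherwise.

### 1.1. Our Contributions

**Coreness below factor 2.** Our first result uses the following assumption.

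> *RAM hypothesis.* Some function of $N$ words is computable in time $N\,\mathrm{polylog}\,N$ on a word RAM, but needs $N/\mathrm{polylog}\,N$ MPC rounds when machines have memory $N/\log N$ and compute by polynomial-size circuits.

Chung et al. (2020, Theorem 1.1) prove the corresponding statement relative to a random oracle, and propose instantiating the oracle with a hash function. Without an oracle it is unproved.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Suppose an algorithm with memory $S(n)\ge\log^2 n$ computes $(2-\varepsilon)$-approximate coreness for all vertices, in $R(n)$ rounds and with probability $2/3$, on graphs of maximum degree at most $4\lceil 2/\varepsilon\rceil$. Then any word-RAM program that takes time $T$ on $N$-word inputs, where $N\le T\le\mathrm{poly}(N)$, has a non-uniform MPC simulation with $R(n)+O(1)$ rounds and memory $O(S(n))$, for $n=O(T\log^4T)$.*

*Hence, under the RAM hypothesis, there is a constant $C$ such that polynomial-time machines with memory $n/\log^Cn$ need $n/\log^Cn$ rounds for this problem.*

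This is a conditional negative answer to the question of Ghaffari et al. (2019). Reducing the memory of their first algorithm by a polylogarithmic factor raises the cost from $O(\log\log n)$ rounds to nearly the $O(n)$ rounds of plain peeling.

**Round compression.** In the problem $\mathrm{PEEL}(\theta,D,\alpha)$, with $\theta\ge1$, each vertex is labeled BELOW or ABOVE. Vertices deleted within $D$ iterations at threshold $\theta$ must be labeled BELOW. Vertices of coreness greater than $\alpha\theta$ must be labeled ABOVE. Our second result needs no hypothesis.

**Theorem 2.** *For all constants $\varepsilon\in(0,1)$ and $\alpha,c\ge1$ there is a constant $C$ with the following property. Let $n$ be large, $S\ge2^{\sqrt{\log n}}$ and $1\le r\le(\log_Sn)/C$. For every $r$-round algorithm with at most $n^c$ machines, there is an $n$-vertex input of maximum degree $2^{O(\sqrt{\log S})}$ on which the expected number of wrong answers is at least*

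*(A) $n/3$, for $\mathrm{PEEL}(\lceil2/\varepsilon\rceil+1,D,2-\varepsilon)$ with $D\ge Cr\sqrt{\log S}$;*

*(B) $n\cdot2^{-Cr\sqrt{\log S}}$, for $(2-\varepsilon)$-approximate local density;*

*(C) $n\cdot2^{-Cr\sqrt{\log S}}$, for $\alpha$-approximate coreness in 3-uniform hypergraphs.*

For example, when $S=2^{\log^{2/3}n}$, simulating $D=\log S$ iterations takes $\Omega(\sqrt D)$ rounds, so the speed-up is at best quadratic. For $S=n^\delta$ the theorem covers only $O(1/\delta)$ rounds. This reflects a known barrier: an $\omega(\log_Sn)$ lower bound for a problem in P would separate $\mathrm{NC}^1$ from P (Roughgarden et al., 2018).

**Matching algorithms.** The factor $\sqrt{\log S}$ is correct in all three parts.

**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$, and let $2^{\sqrt{\log n}}\le S\le n$ and $\beta\in(0,1/2]$. Suppose that $S\ge n^\delta$ or that the maximum degree is $O(\sqrt S)$. With total memory $\tilde O(m+nS)$ and, whp, at most $\beta n$ wrong answers, one can compute*

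*(A) $\mathrm{PEEL}(\theta,D,1+\varepsilon)$ in $O\big((D+\log(1/\beta))/\sqrt{\log S}+\log\log S\big)$ rounds;*

*(B) $(1+\varepsilon)$-approximate local density in $O\big(\log(1/\beta)/\sqrt{\log S}+\log\log S\big)$ rounds;*

*(C) $(3+\varepsilon)$-approximate coreness in 3-uniform hypergraphs, in as many rounds as in (B).*

For $S=n^\delta$ and $\beta=1/(2n)$, part (B) approximates every local density in $O(\sqrt{\log n})$ rounds. By Observation 4 below, this also gives $(2+\varepsilon)$-approximate coreness without the $\log\log n$ factor.

### 1.2. Related Work

Anderson & Mayr (1984) showed that approximating the maximum coreness within a factor below 2 is P-complete. A fixed acyclic circuit of size $n$ can be evaluated in $O(n/S)$ rounds, so reducing from such circuits cannot yield Theorem 1. We instead observe that peeling evaluates *cyclic* circuits, and apply the simulation of Heath (2023), which builds on Heath et al. (2023). Lower bounds for $k$-cores are also known in streaming (Assadi et al., 2024) and in distributed networks (Blin et al., 2026).

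Ghaffari & Grunau (2025) and Mitrović et al. (2026) compress peeling further by giving up a factor of at least 2 in the threshold. The latter obtain $(2+\varepsilon)(t+1)$-approximate coreness in $\tilde O(\log^{1/(t+2)}n)$ rounds. Our lower bounds do not apply to graph coreness above factor 2, or to the densest subgraph problem.

The unconditional bounds of Roughgarden et al. (2018) and Charikar et al. (2020) rely on polynomial degree and query complexity. For constant $r$, our hard function has polylogarithmic query complexity, so we need a different method. We use random restrictions, following Håstad (1986), Razborov (1995) and the PRAM bounds of Beame & Håstad (1989). Closest in motivation is the work of Azarmehr et al. (2025). They rule out improving the $\tilde O(\sqrt{\log n})$-round matching algorithm of Ghaffari & Uitto (2019) by way of non-adaptive local computation algorithms.

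## 2. Preliminaries

Inputs have $n$ vertices and $m$ edges. Logarithms are binary, and hidden constants may depend on $\varepsilon,\delta,\alpha,c$. "Whp" means with probability at least $1-1/n$. An $\alpha$-approximation of $x$ is a number in $[x,\alpha x]$.

**Coreness and peeling.** The coreness $\mathrm{core}(v)$ is the largest minimum degree of an induced subgraph containing $v$. An iteration of peeling at threshold $\theta$ deletes every vertex of current degree at most $\theta$, together with its edges. A vertex is eventually deleted exactly when its coreness is at most $\theta$. Skipping some deletions can only delay the others. The same definitions apply to hypergraphs.

**Local density.** Let each edge split one unit of load between its endpoints, so as to minimize the sum of the squared vertex loads. The optimal loads are unique, and the load $\rho(v)$ is the local density of $v$ (Danisch et al., 2017; Christiansen et al., 2024).

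**Observation 4.** *(i) In an optimal split, an edge $uv$ with $\rho(u)<\rho(v)$ gives nothing to $v$. (ii) If the edges inside $U$ can be split so that each vertex of $U$ receives at least $\kappa$, then $\rho\ge\kappa$ on $U$. (iii) $\rho(v)\le\mathrm{core}(v)\le2\rho(v)$.*

*Proof.* If (i) failed, moving a little load to $u$ would improve the objective. For (ii), let $X=\{v\in U:\rho(v)<\kappa\}$. At least $\kappa|X|$ edges inside $U$ touch $X$, and by (i) the optimum gives them entirely to $X$. So $X$ is empty. For (iii), the set $\{u:\rho(u)\ge\rho(v)\}$ has minimum degree at least $\rho(v)$ by (i). The second inequality follows from (ii) by splitting the edges of a core evenly. □

## 3. Hardness of $(2-\varepsilon)$-approximate Coreness with Sublinear Memory

This section proves Theorem 1. Let $k=\lceil2/\varepsilon\rceil$, so that $(2-\varepsilon)(k+1)<2k$.

**Intuition.** Peeling follows no fixed schedule: a vertex is deleted whenever it becomes eligible. It can therefore evaluate a circuit whose gates run in an order that depends on the input. Such circuits support random access to memory.

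A *cyclic circuit* consists of binary AND and XOR gates and the constant 1, and its wiring may contain cycles. It is evaluated eagerly: a gate gets its value once both inputs have values, and an AND gate gets 0 as soon as one input is 0. We use the sequential case of the following result.

**Theorem 5 (Heath, 2023, Theorem 1).** *Suppose a RAM program with $\Theta(\log N)$-bit words halts within $T$ steps on $N$-word inputs, where $N\le T\le\mathrm{poly}(N)$. Then there is a cyclic circuit with $O(T\log^4N)$ gates whose eager evaluation produces the program's output on every such input.*

### 3.1. From Cyclic Circuits to Graphs

A *firing network* is a directed graph, possibly cyclic, with three kinds of nodes. A *source* fires or not as the input dictates. An ALL node has one or two predecessors, and fires once all of them have fired. An ANY node has two predecessors, and fires once either has fired.

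**Lemma 6.** *A firing network with $s$ nodes can be turned into a graph with $O(k^3s)$ vertices and maximum degree at most $4k$. Each node has a set of vertices whose coreness is at most $k+1$ if the node fires, and at least $2k$ otherwise. Each source controls $k^2$ edges, and all other edges are fixed.*

*Proof.* Give each node a *chain*: a sequence of at least three layers of $k$ vertices, with consecutive layers completely joined. Join the last layer completely to $k$ vertices of a private clique on $2k+1$ vertices. Edges *drawn from* a chain start at distinct vertices outside its first two layers. Connect the first layer as follows.

- For a source that does not fire, join it completely to $k$ vertices of the private clique. For a source that fires, add nothing.
- For an ALL node, each first-layer vertex draws $k$ edges from the chain of each predecessor.
- For an ANY node, each first-layer vertex gets $k$ private auxiliary neighbors. Each of these draws $k$ edges from the chain of each predecessor.

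A chain needs $O(k^2)$ layers per successor, which gives the size bound. All degrees are at most $4k$.

Peel at threshold $k+1$, taking the nodes in the order in which they fire. When an ANY node fires, the chain of one predecessor is already gone. Its auxiliary vertices then have degree at most $k+1$ and are deleted. So, for any firing node, a first-layer vertex retains only its $k$ neighbors in the second layer. Once a layer is gone, each vertex of the next layer retains at most $k$ forward edges and one drawn edge. Thus the whole chain is deleted.

Now take all the cliques, together with the chains and auxiliary vertices of the nodes that never fire. Such an ALL node has a predecessor that never fires, and for such an ANY node both predecessors never fire. Hence this set has minimum degree at least $2k$. □

### 3.2. MPC Implementation of the Reduction

Take the circuit of Theorem 5 and create nodes $w_0,w_1$ for each wire $w$. For inputs and constants, these are sources, and $w_b$ fires when $w=b$. For a gate $w=u\wedge v$, set
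$$w_1=\mathrm{ALL}(u_1,v_1),\qquad w_0=\mathrm{ANY}(u_0,v_0).$$
For a gate $w=u\oplus v$, set
$$w_b=\mathrm{ANY}\big(\mathrm{ALL}(u_0,v_b),\mathrm{ALL}(u_1,v_{1-b})\big).$$
These are the rules of eager evaluation, so $w_b$ fires exactly when $w$ gets the value $b$.

Lemma 6 gives a graph with $n=O(T\log^4T)$ vertices. Its fixed edges are built into the machines. Each input bit determines $O(k^2)$ further edges, which are delivered in $O(1)$ rounds after spreading the input to one word per machine. Now run the coreness algorithm. An output wire $w$ is 1 exactly when the estimate for a chain vertex of $w_1$ is less than $2k$. This proves the first statement of Theorem 1. The second follows by taking $T=N\,\mathrm{polylog}\,N$ and padding with isolated vertices. □

## 4. An Unconditional Limit on Round Compression

This section proves Theorem 2. For a sufficiently large constant $c_1$, set
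$$a=\lceil c_1\sqrt{\log S}\rceil,\quad q=2^a,\quad \ell=a^2,\quad t=\lfloor\ell/4\rfloor,\quad d=r+2 .$$
Since $r\le\log n\le\log^2S$, we can choose $c_1$ so that
$$16(S+1)t\le2^{\ell/4}\qquad\text{and}\qquad(r+1)n^c2^{-\ell t/2}+t2^{t-\ell}\le0.01.\tag{1}$$

**Intuition.** Consider a network with $a$ stages and degree $q$, in which earlier peeling leaves just one route open from each position. A deletion travels along that route in $O(a)$ iterations. An algorithm that does not yet know the route faces $q^a\gg S$ candidates, and loses a round. Nesting such networks costs the algorithm one round for every $O(\sqrt{\log S})$ iterations.

### 4.1. Nested Selectors

A *selector* is a complete $q$-ary tree of depth $a$. Each internal node holds $a$ *steering bits*, which name one of its children, and each leaf holds a *data bit*. The value of the selector is the *selected* data bit, reached by following the steering bits from the root. A given data bit is selected exactly when $\ell$ particular steering bits take particular values.

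Let $F_0$ be a single bit. Let $F_j$ be a selector whose bits are copies of $F_{j-1}$ on disjoint variables.

Suppose a set of variables is partitioned into selectors. A *random restriction* draws a uniform assignment $x$ and fixes every bit except the selected ones. Given the restriction, the free bits are uniform and independent.

**Lemma 7.** *Consider an indexed family of conjunctions, each with at most $t$ literals, such that no assignment satisfies more than $S+1$ of them. After a random restriction, except with probability $2^{-\ell t/2}$, a decision tree of depth at most $t$ determines which of them are satisfied.*

*Proof.* Given the restriction, build a tree as follows. Take the first conjunction whose value is undecided, query all of its unset variables, and repeat until every conjunction is decided. Call the restriction *bad* if some branch makes at least $t$ queries.

A *record* is a sequence of at most $t$ triples $(Q_i,V_i,\pi_i)$. Here $Q_i$ is a member of the family, $V_i$ is a nonempty set of data bits occurring in $Q_i$, and $\pi_i$ is an assignment to $V_i$. The sets $V_i$ are disjoint, and the *size* of the record is $u=\sum_i|V_i|$. An assignment $x$ *fits* the record if, for every $i$, it satisfies $Q_i$ after being overwritten by $\pi_1,\dots,\pi_{i-1}$.

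For each bad restriction, fix a long branch and cut it after the first step that brings the number of queries to at least $t$. The conjunctions, queried sets and answers form a record of some size $u\ge t$. Given the restriction, with probability $2^{-u}$ the assignment $x$ gives every $V_i$ the values required by $Q_i$. In that case $x$ fits the record. Therefore
$$\Pr[\text{bad}]\le\sum_{u\ge t}2^u\sum_{\omega\text{ of size }u}\Pr[x\text{ fits }\omega\text{ and all }u\text{ bits of }\omega\text{ are selected}].$$

Fix a record $\omega$ that some assignment fits. Fitting $\omega$ amounts to prescribing at most $t^2$ bits of $x$. Selecting all of its $u$ bits is either impossible or prescribes $u\ell$ distinct steering bits. Given that $x$ fits, the latter event thus has probability at most $2^{t^2-u\ell}\le2^{u(t-\ell)}$.

Next, a fixed $x$ fits at most $(4(S+1)t)^u$ records of size $u$. To see this, describe the $u$ bits in order. Each bit either continues the current triple or starts a new one. A new conjunction is one of the at most $S+1$ that are satisfied by $x$, overwritten by the earlier triples. There are then at most $t$ choices for the bit and two for its value under $\pi_i$.

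Combining these bounds with (1) gives
$$\Pr[\text{bad}]\le\sum_{u\ge t}\big(8(S+1)t\,2^{t-\ell}\big)^u\le\sum_{u\ge t}2^{-u(\ell/2+1)}\le2^{-\ell t/2}.\qquad□$$

**Lemma 8.** *Suppose there are at most $n^c$ machines, and the initial state of each depends on a fixed set of at most $S$ bits of a uniform input $x$. After $r$ rounds, any fixed machine outputs $F_d(x)$ with probability at most $0.51$.*

*Proof.* Fix the random bits of the algorithm. A random restriction of the bottom selectors turns $F_j$ into $F_{j-1}$ on uniform bits. We apply $r+1$ such restrictions in turn. We claim that after $i+1$ of them, the state of every machine at the end of round $i$ has a decision tree of depth at most $t$, except with probability $(i+1)n^c2^{-\ell t/2}$.

For $i=0$, apply Lemma 7 to each machine's input bits, viewed as one-literal conjunctions.

For the inductive step, fix a machine $\mu$. Take all root-to-leaf paths of its own tree. From every other machine's tree, take the paths on which that machine sends a message to $\mu$ in the next round. Each path is a conjunction of at most $t$ literals. Since $\mu$ hears from at most $S$ machines on every input, at most $S+1$ of these conjunctions hold at once. Those that hold determine the next state of $\mu$. Lemma 7 and a union bound over $\mu$ prove the claim.

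We are left with a single selector and an output tree of depth at most $t$. Condition on a leaf of this tree. The selected bit is among the queried bits with probability at most $t2^{t-\ell}$, and otherwise it is uniform. The lemma now follows from (1). □

### 4.2. Sharing the Selectors

A single copy of $F_d$ has only one output for at least $2^{a^2d}$ inputs. We now compute many copies at once, using $2^{O(ad)}$ gates per output.

Let $P=\mathbb Z_q^{[d]\times[a]}$ be a set of *positions*, with unit vectors $e_{j,i}$. We define maps $\Phi_j$ that produce one bit per position. The map $\Phi_0$ is the identity on $\{0,1\}^P$.

To compute $\Phi_j$, first apply $\Phi_{j-1}$ to $1+a^2$ disjoint inputs. This gives a data array $z$ and steering arrays $z_{i,b}$ for $i,b\in[a]$. For $p\in P$, let $s_i(p)\in\mathbb Z_q$ have binary digits $z_{i,1}[p'],\dots,z_{i,a}[p']$, where $p'$ is $p$ with coordinate $(j,i)$ set to zero. Define
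$$y_a=z,\qquad y_{i-1}[p]=y_i[p+s_i(p)e_{j,i}],\qquad\Phi_j=y_0 .$$

**Lemma 9.** *Each bit $\Phi_j[p]$ equals $F_j$ applied to distinct input bits. The positions of these bits agree with $p$ in all coordinates $(j',i)$ with $j'>j$.*

*Proof.* We use induction on $j$. Unrolling the recurrence expresses $\Phi_j[p]$ as a selector whose bits are distinct array entries. Their positions differ from $p$ only in coordinates $(j,\cdot)$. Any two of these entries lie in different arrays or differ in such a coordinate. In both cases they depend on disjoint input bits, by construction or by induction. □

**Lemma 10.** *Let $L=d(3a+1)$. The map $\Phi_d$ is computed by a circuit of size $|P|2^{O(ad)}$, made of literal leaves, binary ANDs and ORs, with fan-in and fan-out at most $q$. Its gates have levels in $[0,L]$ that increase along wires, and its outputs feed no gate. On every input, the false gates and leaves can be given integer deadlines in $[0,L]$ such that:*

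*(i) every input of a false OR, and some input of a false AND, is false and has an earlier deadline;*

*(ii) among the gates fed by a false gate or leaf, all but at most one are false and have earlier deadlines.*

*Proof.* We build circuits $C_j$ that compute each bit of $\Phi_j$ and its complement at level $L_j=j(3a+1)$. The circuit $C_0$ consists of $2|P|$ leaves.

In $C_j$, the gate $y_a[p]$ is a unary OR of $z[p]$, and
$$y_{i-1}[p]=\bigvee_{s\in\mathbb Z_q}\Big([s_i(p)=s]\wedge y_i[p+se_{j,i}]\Big).$$
The complements are computed by the same formulas, starting from the complement of $z$.

Call each displayed AND a *switch*, and its first input its *guard*. Each switch has a private guard, built from $a-1$ ANDs of steering outputs. A steering output is needed by at most $2q^2$ guards. We take $2q^2$ copies of each steering circuit, with separate leaves, so that each output of each copy feeds at most one gate. Then
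$$|C_j|\le(2q^2a^2+1)|C_{j-1}|+O(a^2q|P|),$$
which gives the size bound.

Put the guard gates on levels $L_{j-1}+1,\dots,L_{j-1}+a-1$, and put $y_a$ on level $L_{j-1}+a+1$. Switches and ORs alternate on the next $2a$ levels. The deadline of a false gate or leaf is its level, with one exception: a switch whose guard is false has deadline $L_{j-1}+a$. This gives (i).

Only the gates $y_i[p]$ with $i\ge1$, and their complements, feed more than one gate. Each feeds $q$ switches, with guards $[s_i(p-se_{j,i})=s]$ for $s\in\mathbb Z_q$. Since $s_i$ ignores coordinate $(j,i)$, exactly one of these guards is true. This gives (ii). □

### 4.3. The Main Lower Bound

**The graph.** Let $k=\lceil2/\varepsilon\rceil$. Replace each gate or leaf of level $\lambda$ by a *cloud* of $(2k)^{L+2-\lambda}$ vertices. For each wire from $h$ to $g$, join every vertex in the cloud of $g$ to $k$ vertices in the cloud of $h$ if $g$ is an AND, and to $2k$ vertices if $g$ is an OR. The cloud sizes let us use each vertex of $h$ at most once per wire.

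Give every vertex of a leaf cloud a private clique on $4k+1$ vertices and a private dummy vertex. Join $2k$ clique vertices to the leaf vertex if its literal is true, and to the dummy otherwise. The edge list then has fixed length, and each entry depends on at most one input bit. The maximum degree is $O(kq)$.

Peel at threshold $k+1$. By induction, a false cloud with deadline $\tau$ is gone after iteration $\tau+1$. Indeed, Lemma 10(i) leaves each of its vertices at most $k$ edges to input clouds, and Lemma 10(ii) leaves at most one other edge. So false clouds have coreness and local density at most $k+1$.

Now consider the cliques together with the true clouds. Split the clique edges evenly. Give each cloud vertex its edges to true input clouds or, for a leaf, its edges to its clique. Every vertex receives at least $2k$. By Observation 4, true clouds have local density and coreness at least $2k$.

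**Proof of (B).** The graph has $n_0=|P|2^{O(ad)}=S^{O(r)}$ vertices, so $n_0\le n/10$ when $C$ is large. Take $\lfloor n/n_0\rfloor$ copies with independent uniform inputs, and pad with isolated vertices. Distribute the edge list among the machines in a fixed way.

A correct answer for a vertex in the cloud of $\Phi_d[p]$ reveals that bit. Condition on all input bits other than the ones given by Lemma 9. By Lemma 8, the answer is wrong with probability at least $0.49$. These vertices form a $2^{-O(ad)}=2^{-O(r\sqrt{\log S})}$ fraction of the graph. Averaging over inputs proves (B).

**Proof of (A).** To the cloud of each $\Phi_d[p]$, attach a complete binary tree of chains as in Lemma 6, each with $100k$ layers. Each chain is connected as an ALL node whose only predecessor is its parent. The root draws its $k^2$ edges from distinct vertices of the cloud. For a suitable tree depth $O(ad)$, the chains contain at least 90% of the vertices, and the size is still $S^{O(r)}$.

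If $\Phi_d[p]$ is false, its cloud and all its chains are deleted within $O(ad)$ iterations at threshold $k+1$. If it is true, they have coreness at least $2k>(2-\varepsilon)(k+1)$. Take copies as in (B). Every chain vertex is then mislabeled with probability at least $0.49$, so the expected number of errors is at least $0.49\cdot0.9\cdot0.9\,n>n/3$.

**Proof of (C).** Use the clouds of (B) with an integer $k>\alpha$, and replace the cliques by complete 3-uniform hypergraphs. In place of the other edges, add the following hyperedges.

- A vertex of an AND gets $k$ hyperedges, each containing one vertex from each input cloud.
- A vertex of an OR gets $k$ hyperedges per input, each containing two vertices of that input's cloud.
- A true leaf vertex, or the dummy of a false one, gets $k$ hyperedges, each containing two vertices of its clique.

Again each input vertex is used at most once per wire. Deleting either input cloud of an AND now removes all the hyperedges added for that AND. So Lemma 10 shows that false clouds have coreness at most 1. The true clouds and the cliques induce minimum degree at least $k$. An $\alpha$-approximation distinguishes the two cases, and we conclude as in (B). □

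## 5. Matching Algorithms

This section proves Theorem 3. From the assumption $S\ge2^{\sqrt{\log n}}$ we use only that $\log n=O(\log^2S)$.

**Intuition.** We freeze high-degree vertices, as Ghaffari et al. (2019) do, but start collecting neighborhoods several phases before they are needed. A phase then costs $O(1)$ rounds. The analysis uses a discounted form of the path counts of Ghaffari & Grunau (2025). We then reduce local density to peeling.

### 5.1. Compressed Peeling

We treat graphs and 3-uniform hypergraphs together. Let $h(v)$ be the iteration in which peeling at threshold $\theta$ deletes $v$, or $\infty$ if it never does. Call $v$ *early* if $h(v)\le D$. An edge is *owned* by each of its endpoints of smallest $h$. An early vertex owns at most $\theta$ edges.

We first sample once, as in Esfandiari et al. (2018) and Mitrović et al. (2026). Let $\theta_0$ be a large constant times $\log n/\varepsilon^2$. If $\theta\le\theta_0$, set $\theta'=\theta$. Otherwise keep each edge with probability $\theta_0/\theta$, and set $\theta'=(1+\varepsilon/4)\theta_0$. Let $g=\varepsilon\theta'/4$.

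By Chernoff bounds, whp every early vertex owns at most $\theta'$ remaining edges, and the vertices of original coreness greater than $(1+\varepsilon)\theta$ induce minimum degree greater than $\theta'+g$. Peeling at threshold $\theta'+g$ therefore never deletes a vertex that must be labeled ABOVE.

Let $T=2^J$ be the largest power of two that is at most $\sqrt{\log S}/10$, and let $\Delta=4^T$. For large $n$ we have $\theta'+g\le2^T$. Write $G_\phi$ for the graph at the start of phase $\phi$, taking it to be the sampled graph for all $\phi\le1$. For $0\le j\le J$, define
$$U_j^\phi=\{v\in G_\phi:\ \deg_{G_{\phi-i}}(v)\le\Delta^{i+j+1}\text{ for all }0\le i\le J-j\}.$$

> **Algorithm 1.** In each phase $\phi=1,\dots,K$, run $T$ iterations of peeling at threshold $\theta'+g$, deleting only vertices of $U_0^\phi$. Label the deleted vertices BELOW and all others ABOVE.

**Lemma 11.** *At most $n(18/\varepsilon)^D2^{-TK}$ early vertices survive Algorithm 1.*

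*Proof.* For an early vertex $v$, let $E_v$ be the set of its remaining edges that it does not own. For each $e\in E_v$, fix an owner $u(e)$, so that $h(u(e))<h(v)$. Define
$$w(v)=1+\frac1g\sum_{e\in E_v}w(u(e)).$$
The sums $W_i=\sum_{h(v)\le i}w(v)$ satisfy $W_i\le n+(2\theta'/g)W_{i-1}$. Hence $W_D\le n(9/\varepsilon)^D$. Moreover, for every $\lambda\ge1$,
$$\big|\{e\in E_v:\ w(u(e))>w(v)/\lambda\}\big|\le g\lambda.\tag{2}$$

Write $h(v)=Tb+s$ with $1\le s\le T$, and let $\phi(v)=1+b+\lfloor(\log w(v))/T\rfloor$. We show by induction on $h(v)$ that $v$ is deleted no later than iteration $s$ of phase $\phi(v)$.

Let $i\ge0$. If $w(u(e))\le w(v)2^{-T(i+1)}$, then $\phi(u(e))\le\phi(v)-i-1$, so $e$ is absent from $G_{\phi(v)-i}$. By (2), the degree of $v$ in that graph is at most $\theta'+g2^{T(i+1)}\le\Delta^{i+1}$. Thus $v$ belongs to $U_0^{\phi(v)}$ unless it has already been deleted.

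If $w(u(e))\le w(v)$, then either $\phi(u(e))<\phi(v)$, or $u(e)$ has the same phase and a smaller $s$. By (2) with $\lambda=1$, the degree of $v$ is at most $\theta'+g$ when iteration $s$ begins. This completes the induction.

A surviving early vertex has $\phi(v)>K$, and hence $w(v)\ge2^{TK-D}$. The bound on $W_D$ finishes the proof. □

**MPC implementation.** For $v\in U_j^\phi$, let $B_j^\phi(v)$ be the set of vertices reachable from $v$ in $G_\phi$ by at most $T/2^j$ steps inside $U_j^\phi$. Since $j+1\le2^j$,
$$|B_j^\phi(v)|\le(3\Delta^{j+1})^{T/2^j}\le(3\Delta)^T\le S^{1/25}.$$
Its members also have degree at most $S^{1/25}$.

For $j<J$, the definition gives $U_j^\phi\subseteq U_{j+1}^{\phi-1}$. Consequently,
$$B_j^\phi(v)\subseteq\bigcup_{u\in B_{j+1}^{\phi-1}(v)}B_{j+1}^{\phi-1}(u).$$
So $v$ can find its new ball by fetching these older balls, and then the current edge lists and degree histories of their members. Membership in balls is symmetric, so each vertex also answers only $O(S^{2/25})$ requests for each $j$. Balls with $j=J$ have radius one and are found directly.

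We handle all $j$ in parallel, starting with $J$ preparatory phases that delete nothing. From $B_0^\phi(v)$ and its edge lists, $v$ simulates its part of phase $\phi$ locally. Updating the graph takes $O(1)$ rounds, directly when degrees are $O(\sqrt S)$ and by sorting when $S\ge n^\delta$ (Goodrich et al., 2011). The total is $O(K+\log\log S)$ rounds. With Lemma 11, this proves Theorem 3(A).

**Hypergraph coreness.** Fix $\kappa\ge1$ and peel at threshold $3(1+\varepsilon)\kappa$. Let $X$ be the set of surviving vertices of original coreness at most $\kappa$. Charge each surviving edge that touches $X$ to its first vertex in a peeling order at threshold $\kappa$. This shows that there are at most $\kappa|X|$ such edges. The average degree in $X$ is thus at most $3\kappa$, so each iteration shrinks $X$ by a factor $1+\varepsilon$.

Run part (A) at this threshold for all $O(\log n)$ values $\kappa=(1+\varepsilon)^i$, with error $\beta'=\beta/\Theta(\log n)$ and $D=O(\log(1/\beta'))$. Each non-isolated vertex reports $3(1+\varepsilon)^2\kappa$ for the least $\kappa$ at which it is labeled BELOW. This is a $3(1+\varepsilon)^3$-approximation for all but $\beta n$ vertices. Rescaling $\varepsilon$ proves Theorem 3(C).

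### 5.2. Local Density by Peeling

We use *spatial coupling*, an idea from coding theory (Kudekar et al., 2011). Walzer (2021) used it to bring the peeling threshold of random hypergraphs close to their orientability threshold. We prove a version for arbitrary graphs.

Fix a small constant $\eta>0$, and let $b=\lceil1/\eta\rceil$ and $\gamma=1+\eta/b$. The *coupled graph* $G^{(N)}$ has vertex set $V\times\{1,\dots,N\}$. It joins $(u,i)$ to $(v,j)$ whenever $uv\in E$ and $|i-j|\le b$. For $\kappa\ge1/2$, put
$$\theta=(1+\eta)(2b+2)\gamma^b\kappa,\qquad\theta_1=(1+\eta)\theta,\qquad\kappa'=\frac{(1+\eta)\gamma^b\theta_1}{2b}=(1+O(\eta))\kappa .$$

**Lemma 12.** *For $1/n^2\le\beta\le1/2$, there are $N=O(\log n)$ and $j^*,D=O(\log(1/\beta))$ such that each of the following holds for all but $\beta n$ vertices $v$.*

*(i) If $\rho(v)\le\kappa$, then peeling $G^{(N)}$ at threshold $\theta$ deletes $(v,j^*)$ within $D$ iterations.*

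*(ii) If $\rho(v)\ge\kappa'$, then $(v,j^*)$ has coreness greater than $\theta_1$ in $G^{(N)}$.*

*Proof.* Consider *slow peeling* of $G^{(\infty)}$, in which an iteration may delete only the lowest surviving copy $(v,p(v))$ of each vertex. That copy has degree
$$\sum_{u:\,uv\in E}f(p(v)-p(u)),\qquad\text{where } f(x)=\min\{\max\{x+b+1,0\},\,2b+1\}.$$
The function $f$ is nondecreasing and vanishes for $x<-b$. It also satisfies
$$f(x)+f(-x)\le2b+2,\qquad f(x-1)+f(-x-1)\ge2b.$$

(i) Use threshold $\theta$. Let $X=\{v:\rho(v)\le\kappa\}$ and $\Psi=\sum_{v\in X}\gamma^{-p(v)}$. For an edge $e$ touching $X$, let $p(e)$ be the largest value of $p$ among its endpoints in $X$. Then
$$\sum_{v\in X}\gamma^{-p(v)}\deg(v,p(v))\le(2b+2)\gamma^b\sum_e\gamma^{-p(e)}\le(2b+2)\gamma^b\kappa\Psi=\frac{\theta\Psi}{1+\eta}.$$
The second inequality holds because the optimal split gives these edges entirely to $X$, with loads at most $\kappa$.

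By Markov's inequality, the vertices whose lowest copy is deleted carry at least an $\eta/(1+\eta)$ fraction of $\Psi$. So $\Psi$ drops by a constant factor in every iteration. After $D$ iterations, at most $n\gamma^{j^*}2^{-\Omega(D)}$ vertices of $X$ have $p(v)\le j^*$. Ordinary peeling of the subgraph $G^{(N)}$ is at least as fast. Thus $D=O(j^*+\log(1/\beta))$ suffices.

(ii) Let $Y=\{v:\rho(v)\ge\kappa'\}$, and slowly peel $G[Y]^{(\infty)}$ at threshold $\theta_1$. Since the values $p(u)$ only grow, every $v$ with $p(v)>1$ satisfies
$$\sum_{u\in Y:\,uv\in E}f(p(v)-1-p(u))\le\theta_1$$
at all times. Multiply this inequality by $\gamma^{p(v)}-\gamma$, which vanishes when $p(v)=1$, and sum over $v\in Y$. Write $\Psi'=\sum_{v\in Y}\gamma^{p(v)}$, and let $p(e)$ be the larger value of $p$ on $e$. We obtain
$$\theta_1\Psi'\ge2b\sum_{e\subseteq Y}\max\{\gamma^{p(e)-b}-\gamma,0\}\ge2b\kappa'\sum_{v\in Y}(\gamma^{p(v)-b}-\gamma)\ge(1+\eta)\theta_1(\Psi'-\gamma^{b+1}n).$$
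The middle inequality holds because the optimal split gives each vertex of $Y$ at least $\kappa'$ from edges inside $Y$.

Hence $\Psi'=O(n)$ throughout. The process therefore stops, with every $p(v)=O(\log n)$ and with every surviving copy of degree greater than $\theta_1$. For a suitable $j^*=O(\log(1/\beta))$, at most $\beta n$ vertices have $p(v)>j^*$.

Choose $N=O(\log n)$ with $N\ge2(\max_vp(v)+b+j^*)$, and consider
$$\{(v,j):\ v\in Y,\ p(v)\le j\le N+1-p(v)\}.$$
Members with $j\le(N+1)/2$ keep all their surviving neighbors, and the set is symmetric under $j\mapsto N+1-j$. So its minimum degree exceeds $\theta_1$. It contains $(v,j^*)$ whenever $v\in Y$ and $p(v)\le j^*$. □

To prove Theorem 3(B), we may assume $\beta\ge1/(2n)$. Non-isolated vertices have $1/2\le\rho\le n$. For each $\kappa=(1+\eta)^i/2$ up to $2n$, solve $\mathrm{PEEL}(\theta,D,1+\eta)$ on $G^{(N)}$, using error $\beta/\Theta(\log^2n)$ in both Lemma 12 and part (A). Each non-isolated vertex $v$ reports $\kappa'$ for the least $\kappa$ at which $(v,j^*)$ is labeled BELOW. For all but $\beta n$ vertices, this $\kappa$ satisfies $\rho(v)<\kappa'$ and $\kappa\le(1+\eta)\rho(v)$. Taking $\eta$ to be a small multiple of $\varepsilon$ completes the proof. □

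## 6. Conclusions

Under the RAM hypothesis, approximating coreness below factor 2 with memory $n/\mathrm{polylog}\,n$ is essentially sequential. Unconditionally, in the range from $\Theta(\log\log S)$ to $\Theta(\log_Sn)$ rounds and for $S\ge2^{\sqrt{\log n}}$, one MPC round is worth $\Theta(\sqrt{\log S})$ iterations of peeling on low-degree graphs.

We have not proved an $\Omega(\sqrt{\log n})$ bound for local density when $S=n^\delta$. It would be interesting to derive one from a standard conjecture.

## References

Anderson, R. and Mayr, E. W. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

Assadi, S., Ghosh, P., Loff, B., Mittal, P., and Mukhopadhyay, S. Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. In *CCC*, 2024.

Azarmehr, A., Behnezhad, S., Ghafari, A., and Sudan, M. Lower bounds for non-adaptive local computation algorithms. arXiv:2505.00915, 2025.

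Beame, P. and Håstad, J. Optimal bounds for decision problems on the CRCW PRAM. *JACM*, 1989.

Beame, P., Koutris, P., and Suciu, D. Communication steps for parallel query processing. In *PODS*, 2013.

Blin, L., Couto, Y. S., Fernandes, C. G., Fraigniaud, P., Kiwi, M., Montealegre, P., and Rapaport, I. Lower bounds for the distributed computation of degeneracy and k-core. arXiv:2611.21511, 2026.

Charikar, M., Ma, W., and Tan, L.-Y. New lower bounds for massively parallel computation from query complexity. arXiv:2001.01146, 2020.

Christiansen, A. B., van der Hoog, I., and Rotenberg, E. Local density and its distributed approximation. arXiv:2411.12694, 2024.

Chung, K.-M., Ho, K.-Y., and Sun, X. On the hardness of massively parallel computation. arXiv:2008.06554, 2020.

Danisch, M., Chan, T.-H. H., and Sozio, M. Large scale density-friendly graph decomposition via convex programming. In *WWW*, 2017.

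Esfandiari, H., Lattanzi, S., and Mirrokni, V. Parallel and streaming algorithms for k-core decomposition. In *ICML*, 2018.

Ghaffari, M. and Grunau, C. Density-dependent graph orientation and coloring in scalable MPC. In *PODC*, 2025.

Ghaffari, M., Lattanzi, S., and Mitrović, S. Improved parallel algorithms for density-based network clustering. In *ICML*, 2019.

Ghaffari, M. and Uitto, J. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. In *SODA*, 2019.

Goodrich, M. T., Sitchinava, N., and Zhang, Q. Sorting, searching, and simulation in the MapReduce framework. In *ISAAC*, 2011.

Håstad, J. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

Heath, D. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.

Heath, D., Kolesnikov, V., and Ostrovsky, R. Tri-state circuits: A circuit model that captures RAM. In *CRYPTO*, 2023.

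Karloff, H., Suri, S., and Vassilvitskii, S. A model of computation for MapReduce. In *SODA*, 2010.

Kudekar, S., Richardson, T., and Urbanke, R. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*, 2011.

Mitrović, S., Pan, T., and Sheu, W.-H. Fixed-threshold peeling in sublinear MPC: Round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.

Razborov, A. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

Roughgarden, T., Vassilvitskii, S., and Wang, J. R. Shuffles and circuits (on lower bounds for modern parallel computation). *JACM*, 2018.

Tatti, N. and Gionis, A. Density-friendly graph decomposition. In *WWW*, 2015.

Walzer, S. Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures. In *SODA*, 2021.
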